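# The Optimal Exponent for Learning a Unique Equilibrium in Mean Field Games with Strategic Complementarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2021) learn equilibria of mean field games with strategic complementarities using a number of samples exponential in $k$, the number of steps that exact best-response dynamics needs to approach equilibrium. We determine how far this can be improved when the equilibrium is unique and a simulator is available. We consider Lipschitz games with finite, totally ordered states and actions, whose equilibrium remains unique when slightly suboptimal actions are allowed. With $d+1$ states, fixed game parameters and large $k$, learning the equilibrium mean field to Kolmogorov distance $2\varepsilon$ has minimax sample complexity $k^{2d}/\varepsilon^2$, up to logarithmic factors. The complexity becomes exponential in $k$ when $d$ grows proportionally to $k$. We also find the exact law of error propagation behind this behavior. In $k$ inexact steps, a monotone $(1+C)$-Lipschitz iteration on $[0,1]^d$ started below its greatest fixed point overshoots it by at most $\sum_{j=1}^{d}\binom kj C^{j-1}$ times the per-step error, and this constant is optimal.

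## 1 Introduction

In a game with *strategic complementarities*, a rise in the states of other agents makes higher actions more attractive. Best-response dynamics started from the lowest mean field therefore climbs to an equilibrium, with no need for a contraction (Adlakha and Johari, 2013). Lee et al. (2021) build reinforcement learning algorithms on this fact. They introduce the trembling-hand-perfect mean field equilibrium (T-MFE) and approximate the associated trembling best-response (T-BR) dynamics from samples.

Their finite-sample analysis lets each step multiply the error by a Lipschitz constant $1+C$. If T-BR needs $k$ steps, a per-step error is amplified by

$$\frac{(1+C)^k-1}{C}=\sum_{j=1}^{k}\binom kj C^{j-1}.$$

Their sample bounds are accordingly exponential in $k$, unless the dynamics is assumed to be a contraction. We show that for a unique equilibrium on $d+1$ states, the correct factor is the same sum *stopped at $j=d$*:

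$$B_d(k)=\sum_{j=1}^{d}\binom kj C^{j-1}. \tag{1}$$

**Main Contributions:** Our learning results concern Lipschitz games with totally ordered states and actions, accessed through a simulator. They assume that the equilibrium is unique with a margin (Definition 2), which holds for every unique strict equilibrium.

(i) We prove that inexact iteration of a monotone Lipschitz map, started below its greatest fixed point, overshoots it by at most $B_d(k)$ times the per-step error (Theorem 1). For locating a unique fixed point reached in $k$ steps, this factor is exactly optimal among all deterministic algorithms (Theorem 2).

(ii) We give an optimistic variant of T-BR whose sample bound has $B_d(k)$ in place of the exponential factor (Theorem 3). A second algorithm uses $\tilde O(k^{2d}/\varepsilon^2)$ samples for fixed game parameters (Theorem 4).

(iii) We prove that, for large $k$, every learner needs $\Omega(k^{2d}/\varepsilon^2)$ samples, even under the assumptions of Lee et al. (Theorem 5). With the other parameters fixed, the logarithm of the sample complexity is $\Theta(d\ln(ek/d))$ uniformly over $1\le d\le k$. So even under uniqueness, no bound is polynomial in both $k$ and the number of states.

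**Related Work:** Convergence of monotone learning dynamics is established by Adlakha and Johari (2013) and Dianetti et al. (2021). Sample bounds for stationary mean field games typically rest on a contraction, as in Guo et al. (2019). Yardim et al. (2024) show that errors can grow exponentially with the horizon in a six-state Lipschitz game. They do not assume complementarities, and their lower bound concerns finite-population approximation.

For linear maps, the growth in Theorem 1 is familiar. Friedland and Schneider (1980) describe the polynomial growth of powers of a nonnegative matrix with spectral radius one. He et al. (2019) show that a phase-type distribution is dominated by an Erlang distribution of the same order, which is a linear, continuous-time relative of our inequality. Our hard examples use the corresponding bidiagonal structure. Cascades of variables also underlie the slow examples of Esparza et al. (2010) for positive polynomial systems.

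We borrow two further tools. One is the path of decay from small-gain theory (Dashkovskiy et al., 2010). The other is nested binary search for Tarski fixed points (Dang et al., 2011; see Chen et al., 2026, for recent bounds), which in that literature relies on exact evaluations. To our knowledge, the nonlinear inequality and the matching sample bounds are new.

## 2 Mean Field Games and the Learning Problem

**Mean Field Games:** The states are $\mathcal S=\{0,\dots,d\}$ and the actions are $\mathcal A=\{0,\dots,m\}$, with $d,m\ge1$. A mean field $z$ is a distribution on $\mathcal S$. A game consists of a kernel $P(\cdot|s,a,z)$, a reward with $|r(s,a,z)|\le1$, and a discount factor $\gamma\in(0,1)$.

We represent $z$ by its tails $x_j=z(\{j,\dots,d\})$, which range over

$$X=\{x:1\ge x_1\ge\dots\ge x_d\ge0\}.$$

Stochastic dominance is then the coordinatewise order. The Kolmogorov distance is $\|z-z'\|_K=\|x-x'\|_\infty$, and it satisfies $2\|z-z'\|_K\le\|z-z'\|_1\le2d\|z-z'\|_K$. We write $p_j(s,a,z)$ for the tails of $P(\cdot|s,a,z)$ and $\mathbf 1$ for the all-ones vector. *Monotone* always means order-preserving.

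**Definition 1 (MFG-SC).** A game has strategic complementarities if $r$ and each $p_j$ are nondecreasing in $s$, are supermodular in $(s,a)$, and have increasing differences in $(s,a)$ and $z$, and if each $p_j$ is also nondecreasing in $a$ and $z$.

**Assumption 1.** There are $C_1\ge0$ and $C_2>0$ such that, for all $s,a,z,z'$,

$$|r(s,a,z)-r(s,a,z')|\le C_1\|z-z'\|_1,\qquad \|P(\cdot|s,a,z)-P(\cdot|s,a,z')\|_1\le C_2\|z-z'\|_1 .$$

**Trembling-Hand Equilibrium:** An agent plays its intended action with probability $1-\lambda$ and a uniform action with probability $\lambda\in(0,1)$. The tremble parameter of Lee et al. equals $\lambda m/(m+1)$. The optimal value $Q_z$ is the unique solution of

$$Q(s,a)=r(s,a,z)+\gamma\sum_{s'}P(s'|s,a,z)\,G(Q)(s'),$$

where $G(Q)(s)=(1-\lambda)\max_aQ(s,a)+\frac{\lambda}{m+1}\sum_aQ(s,a)$. Under a strategy $\mu$, the mean field moves to

$$\Phi(z,\mu)=\sum_{s,a}z(s)\mu(s,a)P(\cdot|s,a,z).$$

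A best response to $z$ intends one maximizer of $Q_z(s,\cdot)$ in each state. A T-MFE is a pair $(\mu,z)$ in which $\mu$ is a best response to $z$ and $z=\Phi(z,\mu)$. Every MFG-SC satisfying Assumption 1 has one (Lee et al., 2021; see also Appendix B). T-BR starts with all agents in state $0$ and sets $z_{t+1}=\Phi(z_t,\mu_t)$, where $\mu_t$ is any best response to $z_t$.

**Uniqueness with a Margin:** Best responses jump at ties, so uniqueness has to be quantified.

**Definition 2.** For $\alpha\in[0,\infty]$, a mean field $z$ is an *$\alpha$-equilibrium* if $z=\Phi(z,\mu)$ for a trembling strategy whose intended actions, possibly randomized, satisfy $Q_z(s,a)\ge\max_bQ_z(s,b)-\alpha$. The game has *margin* $\alpha>0$ if it has exactly one $\alpha$-equilibrium. This is then the mean field $z^*$ of every T-MFE.

Lee et al. deal with ties through their Assumption 1(iii). It requires the state transition matrices induced by the trembling-greedy strategies of any $Q_1,Q_2$ to differ by at most a constant times $\|Q_1-Q_2\|_\infty$. For games with a unique equilibrium, a positive margin is a weaker requirement.

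**Proposition 1.** *Consider an MFG-SC that satisfies Assumption 1 and has a unique T-MFE mean field $z^*$.*

*(i) If Assumption 1(iii) of Lee et al. holds, then $P$ does not depend on the action and the game has margin $\infty$.*

*(ii) If the equilibrium is strict, meaning that every $Q_{z^*}(s,\cdot)$ has a single maximizer, then the game has a positive margin.*

Part (i) is a version of the known fact that continuous greedy responses on a finite action set are constant (Cui and Koeppl, 2021; Magnino et al., 2026).

**The Learning Problem:** Fix $d,m,\gamma,\lambda,C_1,C_2$ and $\alpha\in(0,\infty]$. Let $\mathcal G(k,\varepsilon)$ be the class of MFG-SC with these parameters that satisfy Assumption 1, have margin $\alpha$, and satisfy $\|z_k-z^*\|_K\le\varepsilon$. Thus $k$ plays the role of $k_0$ in Lee et al.

The learner knows the parameters, $r$ and $k$. It samples from $P(\cdot|s,a,z)$ at adaptively chosen triples $(s,a,z)$ and outputs a mean field $\hat z$. Let $N^*(k,\varepsilon,\delta)$ be the smallest sample budget with which some learner achieves

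$$\mathbb P\big(\|\hat z-z^*\|_K\le2\varepsilon\big)\ge1-\delta\quad\text{for every game in }\mathcal G(k,\varepsilon).$$

Throughout, $k\ge1$, $0<\varepsilon\le1/20$ and $0<\delta\le1/8$. Lee et al. work in $\ell_1$. In that norm our upper bounds give accuracy $4d\varepsilon$, and our lower bound holds unchanged.

**Remark 1.** Some dependence on $\alpha$ is unavoidable. Take $d=m=1$, $P(1|s,a,z)=\frac14+a(\frac12+h)$ and $r=s-\gamma a/2$, with $h\ne0$ small. Then $Q_z(s,1)-Q_z(s,0)=\gamma h$, and T-BR reaches the unique equilibrium in one step. The equilibria for $h$ and $-h$ are at least $(1-\lambda)/2$ apart, although the two kernels are arbitrarily close.

## 3 Error Propagation in Monotone Iterations

Let $\mathcal M(d,C)$ be the set of monotone maps $f:[0,1]^d\to[0,1]^d$ that are $(1+C)$-Lipschitz in the sup norm, where $C>0$. By Tarski's theorem, such a map has a greatest fixed point $\bar x$, and $x\le f(x)$ implies $x\le\bar x$.

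**Theorem 1.** *Let $f\in\mathcal M(d,C)$ and $\eta\ge0$. Suppose that $x_0,x_1,\ldots\in[0,1]^d$ satisfy $x_0\le\bar x$ and $x_{t+1}\le f(x_t)+\eta\mathbf 1$. Then, for every $k$,*

$$x_k\le\bar x+\eta B_d(k)\mathbf 1 .$$

The proof bounds $f$ by an envelope and sorts the coordinates by how fast the envelope raises them. Since no fixed point lies above $\bar x$, the slowest coordinate moves only through the error $\eta$. The main step shows that the acceleration of the $(j+1)$-st slowest coordinate is controlled by the speed of the $j$-th. Amplification therefore passes through at most $d$ stages, even though the ranking of the coordinates changes over time.

The next result shows that no other algorithm has a smaller constant.

**Theorem 2.** *Let $\eta>0$ and $2\eta B_d(k)\le1$. Consider the maps $f\in\mathcal M(d,C)$ whose only fixed point is $f^k(0)$. Suppose that a deterministic algorithm may evaluate $f$ any number of times, with adversarial error at most $\eta$ in the sup norm. The smallest worst-case sup-norm error with which it can locate the fixed point is exactly $\eta B_d(k)$. In particular, the constant in Theorem 1 is optimal for all $d,k,C$.*

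**Remark 2.** Theorem 1 is one-sided. The map $f(x)=\min\{\frac12,2x+2^{-k}\}$ reaches its unique fixed point within $k$ steps, but errors of $-2^{-k}$ hold the iteration at $0$ forever. This is why Algorithm 1 below biases its errors upward.

## 4 Learning T-MFE

### 4.1 Optimistic T-BR

The T-BR map can be discontinuous, so we first bound it from above by a Lipschitz map. For any $Q$ and $1\le a\le m$, define

$$\Delta_Q(s,a)=\max_{b\ge a}Q(s,b)-\max_{b<a}Q(s,b),\qquad \varphi_Q(s,a)=\min\big\{1,(1+\Delta_Q(s,a)/\alpha)_+\big\}.$$

Both are nonincreasing in $a$. Let $\pi_Q$ be the trembling strategy whose intended action in state $s$ is at least $a$ with probability $\varphi_Q(s,a)$. Let $f:X\to X$ be the map $z\mapsto\Phi(z,\pi_{Q_z})$, written in tail coordinates. Put

$$D=\frac{C_1}{1-\gamma}+\frac{\gamma C_2}{(1-\gamma)^2},\qquad C=C_2+\frac{4D}{\alpha},\qquad \kappa=1+\frac{2}{\alpha(1-\gamma)^2}.$$

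**Proposition 2.** *The following hold for every game in $\mathcal G(k,\varepsilon)$.*

*(i) The map $f$ is monotone and $(1+C)$-Lipschitz in the sup norm.*

*(ii) Its only fixed point is the tail vector $x^*$ of $z^*$, and $f^k(0)\ge x^*-\varepsilon\mathbf 1$.*

*(iii) For any $x\in X$, taking $\lceil2\kappa^2\eta^{-2}\ln(2^{|\mathcal S|}|\mathcal S||\mathcal A|/\delta')\rceil$ samples per state-action pair gives an estimate $\hat f(x)\in X$ with $\|\hat f(x)-f(x)\|_\infty\le\eta$, with probability at least $1-\delta'$.*

> **Algorithm 1: Optimistic T-BR**
>
> 1. Set $\hat x_0=0$ and $\eta=\varepsilon/B_d(k)$.
> 2. For $t=0,\dots,k-1$, estimate $f(\hat x_t)$ to accuracy $\eta$ with $\delta'=\delta/k$, and set $\hat x_{t+1}=\min\{\mathbf 1,\hat f(\hat x_t)+\eta\mathbf 1\}$.
> 3. Return the mean field with tails $\hat x_k$.

**Theorem 3.** *Algorithm 1 solves the learning problem on $\mathcal G(k,\varepsilon)$. Hence*

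$$N^*(k,\varepsilon,\delta)\le k|\mathcal S||\mathcal A|\left\lceil\frac{2\kappa^2B_d(k)^2}{\varepsilon^2}\ln\frac{2^{|\mathcal S|}|\mathcal S||\mathcal A|k}{\delta}\right\rceil .$$

Under uniqueness and the assumptions of Lee et al., Proposition 1(i) allows $C=C_2$ and $\kappa=1$.

### 4.2 Randomized Bisection

For fixed $d$, Theorem 3 has order $k^{2d+1}$, because it evaluates $f$ at $k$ points. Polylogarithmically many points suffice. A coordinate that covers an interval in $k$ steps passes most points of that interval with a long jump. Freezing the coordinate at a random value therefore tends to reveal an upward drift large enough to verify from samples. Algorithm 2 in Appendix A applies this idea recursively.

**Theorem 4.** *Fix $d,m,\gamma,\lambda,C_1,C_2$ and $\alpha$. With a constant depending only on these parameters,*

$$N^*(k,\varepsilon,\delta)=O\!\left(\frac{k^{2d}}{\varepsilon^2}\ln^{2d+1}\frac{k}{\varepsilon\delta}\right).$$

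## 5 A Lower Bound for Learning T-MFE

We now show that no learner improves on this exponent. Let $\zeta=\min\{1,C_2/2\}$.

**Theorem 5.** *Let $1\le n\le d$ and $\zeta k\ge\max\{32n,\,2\ln(1/\varepsilon)\}$. Then*

$$N^*(k,\varepsilon,\delta)\ge\frac{\ln(1/(4\delta))}{250\,C_2(1+C_2)\,\varepsilon^2}\left(\frac{C_2k}{32n}\right)^{2n}.$$

*The bound holds already for two games that have margin $\infty$, have a unique strict T-MFE, satisfy $\|z_k-z^*\|_1\le\varepsilon$, and satisfy Assumption 1(iii) of Lee et al.*

In these games, each agent is replaced with probability $\zeta$ by a newcomer whose state depends on the mean field. Actions do not affect transitions, as Assumption 1(iii) forces. The two newcomer distributions differ by a tiny amount, which passes through $n$ tail coordinates in turn. Each coordinate accumulates its input for order $k/n$ steps. The delays add up to order $k$, while the gains multiply.

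**Corollary 1.** *Fix $m,\gamma,\lambda,C_1,C_2,\alpha$ and $\delta$.*

*(i) For fixed $d$ and $\zeta k\ge\max\{32d,2\ln(1/\varepsilon)\}$, the complexity $N^*$ equals $k^{2d}/\varepsilon^2$ up to a factor $O(\ln^{2d+1}(k/\varepsilon))$.*

*(ii) For fixed $\varepsilon$ and all large $k$, we have $\ln N^*=\Theta(d\ln(ek/d))$ uniformly over $1\le d\le k$.*

## 6 Conclusions

When the equilibrium is unique with a margin and a simulator is available, the exponential factor of Lee et al. can be replaced by its binomial expansion truncated at degree $|\mathcal S|-1$. For monotone maps under adversarial errors, the truncated sum is exactly optimal. Under sampling errors, it gives the optimal exponent $2(|\mathcal S|-1)$. We have not determined the logarithmic factors, the optimal dependence on the margin, or the exponent for partially ordered state spaces.

## A Description of the Bisection Algorithm

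Define $\Pi:[0,1]^d\to X$ by $\Pi(x)_j=\max_{i\ge j}x_i$. This map is monotone, nonexpansive, and the identity on $X$. We extend the map $f$ of Section 4 to the cube as $f\circ\Pi$. By Proposition 2, the extension belongs to $\mathcal M(d,C)$, has only the fixed point $x^*$, and can be estimated at the same cost.

A *slice* of $f$ is obtained by freezing some input coordinates and keeping only the outputs of the free coordinates. Every slice is monotone and $(1+C)$-Lipschitz.

> **Algorithm 2: Climb$(g,\tau)$, for a slice $g$ and an accuracy $\tau\le1$**
>
> 1. If $g$ has no free coordinate, return the empty vector.
> 2. Set $\tau'=\tau/(6k(C+3))$, $M=\lceil2/\tau\rceil$ and $W=\{0\}$.
> 3. For each free coordinate $i$, set $\mathrm{lo}=0$ and $\mathrm{hi}=M+1$. While $\mathrm{hi}-\mathrm{lo}>1$, let $l=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and run $R$ trials of the following form.
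>    - Draw $\xi$ uniformly from the cell $[(l-1)/M,\,l/M]$.
>    - Let $g'$ be $g$ with coordinate $i$ frozen at $\xi$, and compute $x=\mathrm{Climb}(g',\tau')$.
>    - Estimate $g_i(x,\xi)$ to accuracy $\tau'$. If the estimate is at least $\xi+\tau'$, accept the trial and add $(x,\xi)$ to $W$.
>
>    Set $\mathrm{lo}=l$ if some trial was accepted, and set $\mathrm{hi}=l$ otherwise.
> 4. Return the coordinatewise maximum of $W$.

The learner outputs the mean field with tails $\Pi(\mathrm{Climb}(f,\varepsilon))$. The number $R$ is chosen in Appendix D.3.

## B Proofs of Results in Section 2

We begin with a standard monotonicity property (Adlakha and Johari, 2013; Lee et al., 2021), proved here for completeness.

**Lemma 1.** *In an MFG-SC, $\Delta_{Q_z}(s,a)$ is nondecreasing in $s$ and $z$.*

*Proof.* Suppose that $V_z(s)$ is nondecreasing in $s$ and has increasing differences in $s$ and $z$. Put

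$$H(s,a,z)=r(s,a,z)+\gamma V_z(0)+\gamma\sum_{j=1}^dp_j(s,a,z)\big(V_z(j)-V_z(j-1)\big).$$

The weights $V_z(j)-V_z(j-1)$ are nonnegative and nondecreasing in $z$. So are the increments of $p_j$ in $(s,a)$. Hence $H$ is nondecreasing in $s$, is supermodular in $(s,a)$, and has increasing differences in $(s,a)$ and $z$.

Let $s'\ge s$ and $z'\ge z$. Let $a$ maximize $H(s',\cdot,z)$, let $b$ maximize $H(s,\cdot,z')$, and write $a\wedge b$ and $a\vee b$ for their minimum and maximum. Then

$$H(s',a,z)-H(s,a\wedge b,z)\le H(s',a\vee b,z)-H(s,b,z)\le H(s',a\vee b,z')-H(s,b,z').$$

So $\max_aH$ has increasing differences in $s$ and $z$, and $G(H)$ inherits both properties of $V$. Value iteration from $V=0$ converges, so $Q_z$ has the properties of $H$. The claim follows from

$$\Delta_Q(s,a)=\max_{b\ge a}\big(Q(s,b)-Q(s,a)\big)+\min_{b<a}\big(Q(s,a)-Q(s,b)\big).\qquad\square$$

If the intended action has tails $\varphi=(\varphi(a))_{a=1}^m$, the next state has tails

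$$T_j(s,z,\varphi)=\frac{\lambda}{m+1}\sum_ap_j(s,a,z)+(1-\lambda)\Big[p_j(s,0,z)+\sum_{a=1}^m\varphi(a)\big(p_j(s,a,z)-p_j(s,a-1,z)\big)\Big].$$

The increments in the last sum are nonnegative and total at most one. Thus $T_j$ is nondecreasing and $1$-Lipschitz in $\varphi$ for the sup norm. For fixed $\varphi$, it is a weighted average of the $p_j(s,a,z)$, so it is nondecreasing in $s$ and $z$. Consequently, the map

$$z\mapsto\Big(\sum_sz(s)\,T_j\big(s,z,\varphi_z(s,\cdot)\big)\Big)_{j=1}^d \tag{2}$$

is monotone whenever $\varphi_z(s,a)$ is nondecreasing in $s$ and $z$.

We also need a perturbation bound. Suppose that two models have rewards within $e_r$ of each other and transition rows within $e_P$ in $\ell_1$. Since $G$ is nonexpansive and $|Q|\le1/(1-\gamma)$, their optimal values satisfy $\|Q-Q'\|_\infty\le e_r+\gamma e_P/(1-\gamma)+\gamma\|Q-Q'\|_\infty$. Therefore

$$\|Q-Q'\|_\infty\le\frac{e_r}{1-\gamma}+\frac{\gamma e_P}{(1-\gamma)^2}. \tag{3}$$

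In particular, $\|Q_z-Q_{z'}\|_\infty\le D\|z-z'\|_1$.

**Proof of Proposition 1.** (i) Given actions $b_1,b_2$, take $Q_i(s,a)=t\,\mathbb 1\{a=b_i\}$. Their greedy strategies do not depend on $t>0$. Letting $t\to0$ shows that they induce the same transition matrix. Since $\lambda<1$, this gives $P(\cdot|s,b_1,z)=P(\cdot|s,b_2,z)$. So $\Phi(z,\mu)$ does not depend on $\mu$, and every $\infty$-equilibrium is a T-MFE mean field.

(ii) The highest maximizer of $Q(s,\cdot)$ is at least $a$ exactly when $\Delta_Q(s,a)\ge0$. The lowest is at least $a$ exactly when $\Delta_Q(s,a)>0$. By Lemma 1 and (2), the corresponding T-BR maps $\Upsilon^+$ and $\Upsilon^-$ are monotone.

Iterate $\Upsilon^-$ from the lowest mean field and $\Upsilon^+$ from the highest. Both sequences converge monotonically. Along a subsequence the strategy is constant, so continuity of $Q_z$ and $\Phi$ makes each limit a T-MFE mean field. Both limits therefore equal $z^*$. Every $0$-equilibrium $z$ satisfies $\Upsilon^-(z)\le z\le\Upsilon^+(z)$. By induction it lies between the two sequences, so $z=z^*$.

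Now suppose that there are $\alpha_i$-equilibria $z^{(i)}\ne z^*$ with $\alpha_i\to0$. Along a subsequence, these mean fields and their strategies converge. The limit is a $0$-equilibrium, so it equals $z^*$. By strictness, for large $i$ in this subsequence the only $\alpha_i$-optimal action at each $(s,z^{(i)})$ is the exact maximizer. Then $z^{(i)}$ is a T-MFE mean field, a contradiction. $\square$

## C Proofs of Results in Section 3

Set $B_0=0$. We have $B_j(0)=0$, and Pascal's rule gives

$$B_j(t+1)=B_j(t)+C\,B_{j-1}(t)+1\qquad(j\ge1). \tag{4}$$

### C.1 Proof of Theorem 1

Extend $f$ to $\mathbb R^d$ by first projecting onto the cube. The extension is monotone and $(1+C)$-Lipschitz.

**Step 1: A path of decay.** The points $f^n(\mathbf 1)$ decrease to $\bar x$. If $f^{n+1}(\mathbf 1)\le y\le f^n(\mathbf 1)$, then $f(y)\le f^{n+1}(\mathbf 1)\le y$.

Set $\sigma(0)=\bar x$ and $\sigma(1/(n+1))=f^n(\mathbf 1)$ for $n\ge0$. Interpolate linearly, and put $\sigma(\omega)=\omega\mathbf 1$ for $\omega\ge1$. Then $\sigma:[0,\infty)\to\mathbb R^d$ is continuous and nondecreasing, and $f(\sigma(\omega))\le\sigma(\omega)$ for all $\omega$.

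**Step 2: An envelope.** Define

$$\rho(x,\omega)=\max_i\big(x_i-\sigma_i(\omega)\big)_+,\qquad F_i(x)=\min_{\omega\ge0}\big[\sigma_i(\omega)+(1+C)\rho(x,\omega)\big].$$

The minimum is attained, because the bracket is continuous and tends to infinity with $\omega$. The map $F$ is monotone. Since $x\le\sigma(\omega)+\rho(x,\omega)\mathbf 1$, Step 1 and the Lipschitz bound give $f\le F$.

Let $w_i(x)=(F_i(x)-x_i)/C$, and let $w_{(1)}(x)\le\dots\le w_{(d)}(x)$ be these numbers in sorted order. Call $i$ *active at* $(x,\omega)$ if $x_i-\sigma_i(\omega)=\rho(x,\omega)$. We use three facts.

(a) If $\omega_i$ attains the minimum defining $F_i(x)$, then $0\le\rho(x,\omega_i)\le w_i(x)$. This holds because $\sigma_i(\omega_i)+\rho(x,\omega_i)\ge x_i$.

(b) If $i$ is active at $(x,\omega)$, then $w_i(x)\le\rho(x,\omega)$. This follows by substituting $\omega$ into the definition of $F_i$.

(c) If $x\ge\bar x$, then $w_{(1)}(x)=0$. Indeed, $\max_i(x_i-\sigma_i(\omega))$ is nonnegative at $\omega=0$ and tends to $-\infty$. At a zero of this function, some coordinate is active with $\rho=0$, and (b) applies.

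**Step 3: The sorted speeds.** Let $x'=F(x)+\eta\mathbf 1$ and $1\le j<d$. We claim that

$$w_{(j+1)}(x')\le w_{(j+1)}(x)+C\,w_{(j)}(x)+\eta. \tag{5}$$

Denote the right side by $U$. It suffices to find $j+1$ coordinates $i$ with $w_i(x')\le U$.

For each $i$, choose $\omega_i$ for $x$ as in (a). Then

$$x'\le\sigma(\omega_i)+\big((1+C)\rho(x,\omega_i)+\eta\big)\mathbf 1,$$

with equality in coordinate $i$. So $i$ is active at $(x',\omega_i)$, and (b) and (a) give

$$w_i(x')\le(1+C)\rho(x,\omega_i)+\eta\le(1+C)w_i(x)+\eta .$$

Let $J$ consist of $j$ coordinates with the smallest values of $w_i(x)$. The last display gives $w_i(x')\le U$ for every $i\in J$.

To find one more coordinate, choose $l\notin J$ with $w_l(x)=w_{(j+1)}(x)$. Consider the set of $\omega\ge\omega_l$ at which some coordinate outside $J$ is active at $(x',\omega)$. It contains $\omega_l$ and is closed. It is also bounded, since an active coordinate $i$ has $\sigma_i(\omega)\le x'_i$. Let $\omega^*$ be its maximum, and let $i^*\notin J$ be active there. By (b), it is enough to prove $\rho(x',\omega^*)\le U$.

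This is immediate if $\rho(x',\omega^*)=0$. Otherwise $\rho(x',\omega)>0$ for $\omega$ slightly above $\omega^*$. At each such $\omega$ some coordinate is active, and by maximality it belongs to $J$. By continuity and finiteness of $J$, some $i\in J$ is active at $(x',\omega^*)$ as well. Therefore

$$\begin{aligned}\rho(x',\omega^*)&=x_i+Cw_i(x)+\eta-\sigma_i(\omega^*)\\&\le x_i-\sigma_i(\omega_l)+Cw_{(j)}(x)+\eta\\&\le\rho(x,\omega_l)+Cw_{(j)}(x)+\eta\;\le\;U,\end{aligned}$$

where the last step uses (a). This proves (5).

**Step 4: Conclusion.** Put $u_0=\bar x$ and $u_{t+1}=F(u_t)+\eta\mathbf 1$. By induction $x_t\le u_t$, and by (a) we have $u_t\ge\bar x$. Every coordinate is active at $(\bar x,0)$ with $\rho=0$, so $w(u_0)=0$.

Induction on $t$, using (c), (4) and (5), gives

$$w_{(j+1)}(u_t)\le\eta B_j(t)\qquad(0\le j<d).$$

Hence

$$u_{t+1}-u_t\le\eta\big(CB_{d-1}(t)+1\big)\mathbf 1=\eta\big(B_d(t+1)-B_d(t)\big)\mathbf 1 .$$

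Summing over $t<k$ proves the theorem. $\square$

### C.2 Proof of Theorem 2

*Upper bound.* Start from $x_0=0$. Obtain $x_{t+1}$ by evaluating $f$ at $x_t$, adding $\eta\mathbf 1$, and projecting onto the cube. Then $f(x_t)\le x_{t+1}\le f(x_t)+2\eta\mathbf 1$. Monotonicity and Theorem 1 give

$$f^k(0)\le x_k\le f^k(0)+2\eta B_d(k)\mathbf 1.$$

The output $x_k-\eta B_d(k)\mathbf 1$ therefore has error at most $\eta B_d(k)$.

*Lower bound.* For $\theta\in(0,1)$, let $(Ax)_j=(1-\theta)x_j+Cx_{j+1}$, with $x_{d+1}=0$. Put $v_0=0$ and $v_{t+1}=Av_t+2\eta\mathbf 1$. This sequence is nondecreasing. By (4), $v_{t,j}$ increases to $2\eta B_{d+1-j}(t)$ as $\theta\downarrow0$. In particular, $2\eta\mathbf 1\le v_k\le\mathbf 1$. Define

$$g(x)=\min\{v_k,\;Ax+2\eta\mathbf 1\},\qquad f(x)=g(x)-2\eta\mathbf 1 .$$

Both maps belong to $\mathcal M(d,C)$. Each has a unique fixed point, since its $j$-th equation is a contraction in $x_j$ once $x_{j+1}$ is given. We have $f(0)=0$ and $g^k(0)=v_k=g(v_k)$, so both maps belong to the stated class.

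The answer $f(x)+\eta\mathbf 1$ is a valid evaluation of either map. Every algorithm thus has error at least $v_{k,1}/2$ on one of them. Letting $\theta\downarrow0$ completes the proof. $\square$

## D Proofs of Results in Section 4

### D.1 Proof of Proposition 2

(i) Monotonicity follows from Lemma 1 and (2). For the Lipschitz bound, it then suffices to compare $x$ with $x'=\min\{\mathbf 1,x+t\mathbf 1\}$ for $t\ge0$. The differences $x'_j-x_j$ lie in $[0,t]$ and are nondecreasing in $j$. So the corresponding mean fields satisfy $\|z'-z\|_1\le2t$.

Write $T(s)=T_j(s,z,\varphi_{Q_z}(s,\cdot))$, and define $T'(s)$ likewise at $z'$. Passing from $z$ to $z'$ changes $p_j$ by at most $C_2t$. By (3), it changes $Q_z$ by at most $2Dt$, and hence $\varphi_{Q_z}$ by at most $4Dt/\alpha$. Thus $T'-T\le Ct$. Since $T'$ is nondecreasing with values in $[0,1]$, summation by parts gives

$$f_j(x')-f_j(x)=\sum_{i=1}^d(x'_i-x_i)\big(T'(i)-T'(i-1)\big)+\sum_sz(s)\big(T'(s)-T(s)\big)\le t+Ct .$$

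(ii) We first show that $\pi_Q$ intends only $\alpha$-optimal actions. This is trivial for $\alpha=\infty$. Otherwise fix $s$, omit it from the notation, and set $\varphi(0)=1$ and $\varphi(m+1)=0$.

Suppose that $a$ is not a maximizer and $\varphi(a)>\varphi(a+1)$. Then $\varphi(a+1)<1$, so all maximizers lie below $a$. With $V=\max_bQ(b)$, we get $\Delta(a)=\max_{b\ge a}Q(b)-V$ and, if $a<m$, $\Delta(a+1)=\max_{b>a}Q(b)-V$. The strict decrease of $\varphi$ forces $Q(a)-V=\Delta(a)>-\alpha$, as claimed.

Every fixed point of $f$ is therefore an $\alpha$-equilibrium. A fixed point exists by Tarski's theorem, and by the margin it equals $x^*$.

Next, $\varphi(a)=1$ whenever some maximizer is at least $a$. So $\pi_{Q_z}$ stochastically dominates every best response to $z$. By induction, $f^t(0)$ dominates the tails of $z_t$, which gives $f^k(0)\ge x^*-\varepsilon\mathbf 1$.

(iii) The empirical distribution of $N$ samples on $\mathcal S$ has $\ell_1$ error above $e_P$ with probability at most $2^{|\mathcal S|}\exp(-Ne_P^2/2)$ (Weissman et al., 2003). Hence, with probability at least $1-\delta'$, all rows of the empirical kernel $\hat P$ at $z$ are accurate to $e_P=\eta/\kappa$.

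Compute the optimal value $\hat Q$ under $\hat P$. Let $\hat f(x)$ be the tail vector after one step from $z$ under $\hat P$ and $\pi_{\hat Q}$. Replacing $\hat P$ by $P$ in this step changes each tail by at most $e_P/2$. By (3), then replacing $\pi_{\hat Q}$ by $\pi_{Q_z}$ changes it by at most $2e_P/(\alpha(1-\gamma)^2)$. The total is at most $\kappa e_P=\eta$. $\square$

### D.2 Proof of Theorem 3

With probability at least $1-\delta$, all $k$ estimates are accurate. On this event,

$$f(\hat x_t)\le\hat x_{t+1}\le f(\hat x_t)+2\eta\mathbf 1.$$

The left inequality gives $\hat x_k\ge f^k(0)\ge x^*-\varepsilon\mathbf 1$. Theorem 1, applied to the extension of $f$ from Appendix A, gives $\hat x_k\le x^*+2\eta B_d(k)\mathbf 1=x^*+2\varepsilon\mathbf 1$. Proposition 2(iii) gives the sample count. $\square$

### D.3 Proof of Theorem 4

Consider a call $\mathrm{Climb}(g,\tau)$. Let $y_t=g^t(0)$, which is nondecreasing in $t$. For a free coordinate $i$, define

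$$E_i=\bigcup_{t=1}^k\big(y_{t,i}-(C+3)\tau',\;y_{t,i}\big].$$

This set has measure at most $\tau/6\le1/(2M)$, which is half the length of a cell. Call a bisection step *unlucky* if all its $R$ draws fall in $E_i$. The set $E_i$ is determined before these draws, so each step is unlucky with conditional probability at most $2^{-R}$.

**Correctness.** Suppose that no step is unlucky and every estimate is accurate. We show, by induction on the number of free coordinates, that every call returns a point $v$ with

$$v\le g(v)\qquad\text{and}\qquad v\ge g^k(0)-\tau\mathbf 1. \tag{6}$$

With no free coordinates there is nothing to prove.

An accepted point $(x,\xi)$ satisfies $x\le g'(x)$ by induction and $\xi\le g_i(x,\xi)$ by the acceptance test. So every $u\in W$ satisfies $u\le g(u)\le g(v)$. Taking the maximum over $W$ gives the first inequality.

For the second, consider a tested cell with $l/M\le y_{k,i}$ and a draw $\xi\notin E_i$ from it. There is a $t<k$ with

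$$y_{t,i}\le\xi\le y_{t+1,i}-(C+3)\tau'.$$

Since $\xi\ge y_{s,i}$ for all $s\le t$, induction on $s$ shows that $(g')^s(0)$ dominates the remaining coordinates of $y_s$ for $s\le t$. We also have $(g')^k(0)\ge(g')^t(0)$. Applying (6) to the inner call gives $(x,\xi)\ge y_t-\tau'\mathbf 1$. Hence

$$g_i(x,\xi)\ge y_{t+1,i}-(1+C)\tau'\ge\xi+2\tau',$$

and the trial is accepted.

It follows that $\mathrm{hi}/M>y_{k,i}$ throughout the search. At termination $\mathrm{lo}=\mathrm{hi}-1$, so $W$ contains a point whose $i$-th coordinate is at least $(\mathrm{hi}-2)/M>y_{k,i}-\tau$. If $\mathrm{lo}=0$, the point $0$ serves. This proves (6).

For the outermost call, (6), Tarski's theorem and Proposition 2(ii) give $x^*-2\varepsilon\mathbf 1\le v\le x^*$. Since $v\le\Pi(v)\le\Pi(x^*)=x^*$, the output is $2\varepsilon$-accurate.

**Sample count.** The finest accuracy used is $\tau_d=\varepsilon/(6k(C+3))^d$. Each search has at most $\ell=\lceil\log_2(3/\tau_d+1)\rceil$ steps. The whole run therefore has at most $K=d(d\ell R)^d$ trials, and at most $K$ steps.

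Put $\Lambda=\ln(k/(\varepsilon\delta))$. For fixed parameters, $\ell=O(\Lambda)$, and some $R=O(\Lambda)$ makes $K2^{-R}\le\delta/2$. Then $K=O(\Lambda^{2d})$. Run each estimate with failure probability $\delta/(2K)$, at a cost of $O(\tau_d^{-2}\Lambda)$ samples. The total failure probability is at most $\delta$, and the total cost is $O(k^{2d}\varepsilon^{-2}\Lambda^{2d+1})$. $\square$

## E Proofs of Results in Section 5

### E.1 Proof of Theorem 5

**Step 1: The two games.** Put $c=C_2/\zeta-1\ge1$ and $\theta=16n/(\zeta k)\le1/2$. Define $u^*$ by

$$u^*_{n+1}=0,\qquad\theta u^*_j=\eta+c\,u^*_{j+1}\quad(1\le j\le n),$$

where $\eta>0$ is chosen so that $u^*_1=5\varepsilon$. Then $u^*_{j+1}\le(\theta/c)u^*_j\le u^*_j/2$ and $\eta\le5\varepsilon\theta\le1/8$. Since $u_1^*=\eta\sum_{i=1}^nc^{i-1}\theta^{-i}$, we also have

$$\frac{5\varepsilon\theta^n}{2c^{n-1}}\le\eta\le\frac{5\varepsilon\theta^n}{c^{n-1}}. \tag{7}$$

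For a mean field with tails $x$, let $u_j=(x_j-\frac12)_+$ for $j\le n$, and let $u_{n+1}=0$. For $h\in\{0,\eta\}$, let $q^h(z)$ be the distribution on $\{0,\dots,n\}$ with tails

$$q^h_j(z)=\tfrac12+h+\min\big\{\tfrac14,\;(1-\theta)u_j+c\,u_{j+1}\big\},\qquad1\le j\le n.$$

These numbers lie in $[0,1]$ and are nonincreasing in $j$, so the distribution is well defined. The game $\Gamma^h$ has

$$P^h(\cdot|s,a,z)=(1-\zeta)\,\delta_s+\zeta\,q^h(z),\qquad r(s,a,z)=a/m,$$

where $\delta_s$ is the point mass at $s$.

Each tail of $P^h$ is a nondecreasing function of $s$ plus a nondecreasing function of $z$. So $\Gamma^h$ is an MFG-SC. Transitions do not depend on actions, so Assumption 1(iii) of Lee et al. holds and action $m$ is strictly optimal everywhere.

**Step 2: The Lipschitz constant.** For a finite sequence $v$ padded with zeros at both ends, let $\|v\|_V=\sum_j|v_j-v_{j+1}|$. Then $\|z-z'\|_1=\|x-x'\|_V$. By the triangle inequality, restricting a sequence to an interval of indices does not increase this norm. Neither does dropping its first entry and shifting the rest.

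Clipping all entries to a common real interval is nonexpansive in $\|\cdot\|_V$ on nonincreasing sequences. To see this, move linearly from one such sequence $v$ to another $v'$. At almost every time, the derivative of the clipped sequence is $v'-v$ restricted to an interval of indices. Integrating gives the claim.

The map $x\mapsto u$ is a restriction followed by a clipping and a translation. The linear map with entries $(1-\theta)u_j+cu_{j+1}$ has norm at most $1+c$. The minimum with $1/4$ is another clipping. Thus $q^h$ is $(1+c)$-Lipschitz in $\ell_1$, and $P^h$ has Lipschitz constant at most $\zeta(1+c)=C_2$.

**Step 3: Uniqueness.** Under every strategy, $\Phi(z,\mu)=(1-\zeta)z+\zeta q^h(z)$. A fixed point satisfies $z=q^h(z)$. So it has $x_j=0$ for $j>n$, while for $j\le n$ it has $x_j=\frac12+u_j$ with

$$u_j=h+\min\{\tfrac14,(1-\theta)u_j+cu_{j+1}\}.$$

Given $u_{j+1}$, the right side is a contraction in $u_j$. The fixed point is therefore unique, and the margin is $\infty$.

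For $h=0$ the solution is $u=0$. For $h=\eta$ it is $u=u^*$, because $u^*_j\le5\varepsilon\le1/4$. The two equilibria are $5\varepsilon$ apart in Kolmogorov distance.

**Step 4: Convergence within $k$ steps.** Along T-BR, the coordinates $j>n$ stay at zero. For $h=0$, each other coordinate equals $\frac12(1-(1-\zeta)^t)$ at time $t$. Hence $\|z_k-z^*\|_1=(1-\zeta)^k\le\varepsilon$.

For $h=\eta$, the orbit is nondecreasing and bounded above by the equilibrium. At time $t\ge1$, each coordinate $j\le n$ is at least $(\frac12+\eta)(1-(1-\zeta)^t)$. This is at least $\frac12$ once $(1-\zeta)^t\le\eta$. Let $t_1$ be the first such time. If $\zeta=1$, then $t_1=1$. Otherwise $c=1$, and (7) gives $\ln(1/\eta)\le n/\theta+\ln(1/\varepsilon)$. In both cases, since $k\ge32$,

$$t_1\le1+\frac{n}{\zeta\theta}+\frac{\ln(1/\varepsilon)}{\zeta}\le1+\frac k{16}+\frac k2\le\frac{5k}8 .$$

From time $t_1$ onward we have $0\le u\le u^*$, and the dynamics is affine. Let $\beta_j=1-u_j/u_j^*\in[0,1]$ for $j\le n$, and let $\beta_{n+1}=0$. Since $cu^*_{j+1}\le\theta u^*_j$, one step gives

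$$\beta_j^{\mathrm{new}}\le(1-\zeta\theta)\beta_j+\zeta\theta\beta_{j+1}.$$

By induction, after $t$ further steps $\beta_j\le2^{n-j}(1-\zeta\theta/2)^t$. For $t=k-t_1\ge3k/8$ we have $\zeta\theta t\ge6n$, so $\beta_j\le2^{n-1}e^{-3n}\le e^{-3}<1/20$. Therefore

$$\|z_k-z^*\|_1\le2\sum_{j=1}^n\beta_ju_j^*\le\frac{2\cdot10\varepsilon}{20}=\varepsilon .$$

Both games belong to $\mathcal G(k,\varepsilon)$.

**Step 5: Indistinguishability.** At every $z$, the distribution $q^\eta(z)$ is obtained from $q^0(z)$ by moving mass $\eta$ from state $0$ to state $n$. Under $q^\eta(z)$, these two states have mass at least $1/8$ and $1/2$, respectively. Convexity of relative entropy and the bound $\mathrm{KL}\le\chi^2$ give, for every query,

$$\mathrm{KL}\big(P^0(\cdot|s,a,z)\,\|\,P^\eta(\cdot|s,a,z)\big)\le\zeta\eta^2(8+2)=10\zeta\eta^2 .$$

By the chain rule, the laws $\mathbb P_0$ and $\mathbb P_\eta$ of the transcript of any learner with budget $N$ have relative entropy at most $10N\zeta\eta^2$.

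The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_\eta(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_\eta))$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). No output is within $2\varepsilon$ of both equilibria. Taking $E$ to be the event of failure in $\Gamma^0$, a successful learner must satisfy $2\delta\ge\frac12\exp(-10N\zeta\eta^2)$. With (7), this yields

$$N\ge\frac{\ln(1/(4\delta))}{10\zeta\eta^2}\ge\frac{\ln(1/(4\delta))}{250\,\zeta c^2\varepsilon^2}\Big(\frac c\theta\Big)^{2n}.$$

Finally, $\zeta c^2\le C_2(1+C_2)$ and $c/\theta=(C_2-\zeta)k/(16n)\ge C_2k/(32n)$. $\square$

### E.2 Proof of Corollary 1

Part (i) combines Theorem 4 with Theorem 5 for $n=d$.

For part (ii), note that $\ln k\le d\ln(ek/d)\le k$ when $1\le d\le k$. The upper bound follows from Theorem 3 and $B_d(k)\le(1+C)^d(ek/d)^d$.

For the lower bound, apply Theorem 5 with $n=\min\{d,\lfloor\zeta k/32\rfloor\}$. This gives

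$$\ln N^*\ge2n\ln\frac{C_2k}{32n}-O(1),\qquad\text{with}\quad\frac{C_2k}{32n}\ge\frac{C_2}{\zeta}\ge2 .$$

If $n=d$, the logarithm is at least $\max\{\ln2,\ \ln(k/d)-O(1)\}=\Omega(\ln(ek/d))$. If $n<d$, then $n=\Omega(k)$, and the first term is $\Omega(k)$. In both cases the first term is $\Omega(d\ln(ek/d))$, and it absorbs the additive constant for large $k$. $\square$
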